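\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}

\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Imax}{I_{\max}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sech}{sech}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{problem}{Problem}

\begin{document}

\begin{flushleft}
{\Large\textbf{Exact Admissible and Robust Invariant Sets for Multigroup Epidemics with Small Infection Caps, and a Threshold for Hardness}}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
We study closed epidemic models with permanent immunity, any number of population groups and infection stages, hard linear caps on the infected compartments, and time-varying contact and removal rates. We assume that all groups are coupled with strength at least $\kappa$, and that a capped compartment can be reached from every infected one. For reciprocal contacts and caps below $c\kappa^2/\log^3(e/\kappa)$, we prove that the admissible set consists exactly of the states from which the constant maximal intervention is safe. The maximal robust positively invariant (MRPI) set then consists exactly of the states from which the constant minimal intervention is safe. Without reciprocity the same holds with $\kappa^4$ in place of $\kappa^2$. The constant $c$ depends on bounds for the model's coefficients and not on its dimension. Membership of either set is therefore decided by one simulation. The exponent $2$ is optimal: at caps of order $\kappa^2$ both descriptions fail for two coupled SIR populations. With many separately controlled populations and several caps of size $O(\kappa^2)$, deciding admissibility is NP-hard.

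\section{Introduction}

Hospital capacity is a central constraint in the control of epidemics, and for the SIR model its consequences are well understood, see for example \cite{Miclo,Angulo,AFG,FG}. Before any cost can be optimised one must know from which states a cap on infections can be maintained at all. These states form the \emph{admissible set}, or viability kernel. The states from which every allowed policy maintains the cap form the \emph{maximal robust positively invariant set} (MRPI).

Exact descriptions of these sets are known in special cases. The paper \cite{DeLara} finds the viability kernel of a planar model of a vector-borne disease, \cite{EALS} finds the MRPI of that model, and \cite{Barrios} treats cooperative models, in which trajectories are ordered by their inputs. For the SIR model both sets follow from a first integral \cite{Angulo,AFG}, and \cite{Breda} studies a delayed SIR model for prescribed classes of histories. Recent work on networks constructs particular invariant sets, by control barrier functions \cite{Samadi} or by a spectral decay condition \cite{Talaei}. These give sufficient conditions for safety.

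Our starting point is the paper of Esterhuizen, L\'evine and Streif \cite{ELS}, which applies the theory of barriers \cite{DL,EAS} to the SIR and SEIR models. One of its motivations is that the usual methods for computing viability kernels suffer from the curse of dimensionality. It gives necessary conditions for the curves that run along the boundaries of the two sets, and it leaves open whether their inputs can chatter. In its examples with perfectly known parameters, these inputs turn out to be constant. If this were always so, one simulation would decide membership of either set, even in models with many age groups, regions and clinical stages.

Such models are not monotone, because an additional infection also removes a susceptible. Lowering a time-varying contact rate can increase the total number of infections \cite{CP}, and weakly coupled groups can produce several peaks \cite{Bootsma}. Nor does a small cap make the problem linear. Near the epidemic threshold a small peak can occur arbitrarily late, and its height is set by the loss of susceptibles.

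We determine how small the cap must be for the observation of \cite{ELS} to hold in every dimension. The answer is governed by the weakest coupling, $\kappa$, between groups. Our results, under the assumptions of Section~\ref{sec:main}, are the following.
\begin{itemize}
\item For reciprocal contacts and caps below $c\kappa^2/\log^3(e/\kappa)$, each of the two sets is a sublevel set of the peak produced by one constant input. For arbitrary contacts this holds with $\kappa^4$ in place of $\kappa^2$. No condition is placed on the initial state, and the reproduction number may exceed one.
\item In the same range we obtain the largest set that any policy can keep safe against uncertain contact and removal rates, when these have a worst case, together with a policy that does so.
\item At caps of order $\kappa^2$ there are states of a two-group SIR model from which doing nothing is safe while the maximal intervention breaches the cap. The exponent $2$ is therefore optimal.
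\item With many separately controlled groups and several caps of size $O(\kappa^2)$, admissibility is NP-hard to decide, even up to a fixed margin. Below the threshold the same problem is solvable in polynomial time, provided the parameters are polynomially bounded.
\end{itemize}
Hardness is known for epidemic design problems with a budget, such as edge deletion \cite{Yi}. Our instances have no budget, and their difficulty comes from timing alone. Simulating a fixed backup input to obtain an inner approximation of the admissible set is also a known device \cite{Gurriet}. What we prove is that this approximation is exact.

Section~\ref{sec:models} introduces the models and three problems, and Section~\ref{sec:main} states the assumptions and main theorems. Section~\ref{sec:est} collects estimates, which are used in Section~\ref{sec:adj} to find the sign of the switching functions. Section~\ref{sec:sets} solves the three problems. Section~\ref{sec:ex} contains the counterexamples and the hardness proof, and Section~\ref{sec:disc} discusses what remains open.

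\section{A Class of Epidemic Models}\label{sec:models}

Inequalities between vectors or matrices are entrywise, and $\circ$ is the entrywise product. We write $|\cdot|$ for the $\ell^1$ norm and the matrix norm it induces, and $\|\cdot\|$ for the maximum norm.

\subsection{Groups and Stages}

There are $m$ groups, of sizes $N_a>0$ with $\sum_aN_a=1$, and $n$ infected compartments. The proportions $S\in\RR^m$ of susceptible and $x\in\RR^n$ of infected individuals satisfy
\begin{equation}\label{model}
\dot S=-S\circ Bx,\qquad \dot x=P(S\circ Bx)-Vx,\qquad V=V_0+\diag(\gamma).
\end{equation}
The $m\times n$ matrix $B\ge0$ contains the contact rates. The $n\times m$ matrix $P\geq0$ has unit column sums and assigns new cases to compartments. The fixed matrix $V_0$ describes progression: its off-diagonal entries are nonpositive and its column sums are zero. The vector $\gamma\ge0$ contains the removal rates. The state $z=(S,x)$ remains in
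\[
\Pi=\{(S,x):0\le S\le N,\ x\ge0,\ |S|+|x|\le1\}.
\]
The SEIR model is the case $m=1$, $x=(E,I)^\top$, $P=(1,0)^\top$, $B=(0,\beta)$. The class also allows age and spatial structure, Erlang stage durations, asymptomatic branches and hospital compartments.

The input $u=(B,\gamma)$ is a measurable function of time with values in a compact set $U$. We write $u\preceq u'$ if $B\le B'$ and $\gamma\ge\gamma'$. We suppose that $U$ has a least element $u_-$, the \emph{maximal intervention}, and a greatest element $u_+$, the \emph{minimal intervention}. The state constraint is
\begin{equation}\label{cap}
h(x(t))\le\Imax\quad\text{for all }t\ge0,\qquad h(x)=\max_l c_l\cdot x,
\end{equation}
for finitely many weight vectors $c_l\in[0,1]^n$. Caps of different sizes are obtained by scaling the weights.

\subsection{Three Problems}

The first two problems are those of \cite{ELS}, posed for \eqref{model}.

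\begin{problem}\label{P1}
Find the admissible set $\A$ of states in $\Pi$ from which \eqref{cap} holds for some input.
\end{problem}

\begin{problem}\label{P2}
Find the MRPI $\M$ of states in $\Pi$ from which \eqref{cap} holds for every input.
\end{problem}

The third problem of \cite{ELS} fixes a feedback and allows uncertain parameters. We restrict the uncertainty to contact and removal rates and ask for the best feedback. Let $u=\Upsilon(v,d)\in U$ depend on a control $v$ and a disturbance $d$. Suppose that there are a strongest control $v_-$ and a worst disturbance $d_+$, meaning that
\begin{equation}\label{saddle}
\Upsilon(v_-,d)\preceq\Upsilon(v_-,d_+)\preceq\Upsilon(v,d_+)\quad\text{for all }v,d.
\end{equation}

\begin{problem}\label{P3}
Find the states from which some policy for $v$ ensures \eqref{cap} for every time-varying $d$.
\end{problem}

\section{Assumptions and Main Theorems}\label{sec:main}

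We fix numbers $\nu\ge1$, $\Lambda\ge2$ and $\kappa\in(0,1]$, a vector $b\in[0,1]^n$ of relative infectiousness, and a set $\T$ of compartments. The following conditions are imposed for every $u\in U$.
\begin{itemize}
\item[(A1)] For all $j$ we have $V_{jj}\le\nu$ and $\sum_aN_aB_{aj}\le\nu$. The matrix $V$ is invertible, $|V^{-1}|\le\nu$ and $V^{-2}\le\nu V^{-1}$.
\item[(A2)] For all $a$ and $j$ we have $\kappa b_j\le B_{aj}\le\Lambda b_j$.
\item[(A3)] The vector $g=V^{-\top}b$ satisfies $g_j\ge1/\Lambda$ for $j\in\T$ and $g_j=0$ otherwise. The columns of $P$ are supported in $\T$.
\item[(A4)] For some convex combination $\bar c$ of the $c_l$, every entry of $V^{-\top}\bar c$ is at least $1/\Lambda$.
\end{itemize}
Condition (A1) bounds the rates, the mean duration of infection and the mean delays between compartments. The set $\T$ consists of the compartments whose members can transmit, now or later. Constants $\nu,\Lambda,\kappa$ exist whenever, for all inputs, every infection ends, every new case can transmit, each infectious compartment can infect all groups, and a capped compartment can be reached from every infected one. For the last inequality in (A1), note that $V^{-1}$ and $V^{-2}$ have the same zero entries.

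\begin{definition}
A value $u\in U$ is \emph{reciprocal} if $BV^{-1}PD$ is symmetric for some diagonal matrix $D$ with diagonal entries in $[1/\Lambda,\Lambda]$.
\end{definition}
For large enough $\Lambda$ this covers symmetric contacts with group-dependent susceptibility, infectiousness and stage durations. It is automatic when $m=1$.

\begin{definition}
For $u_0\in U$, the \emph{peak function} is $W_{u_0}(z)=\sup_{t\ge0}h(x(t))$, where $x(t)$ is the solution from $z$ under the constant input $u_0$. We write $W_\pm=W_{u_\pm}$.
\end{definition}

\begin{theorem}\label{thm:main}
There is a number $C$, depending only on $\nu$, with the following property. Assume (A1)--(A4), let $L=\log(e/\kappa)$, and put
\[
\varepsilon(u_0)=\frac{\kappa^2}{\Lambda^CL^3}\ \text{ if $u_0$ is reciprocal},\qquad
\varepsilon(u_0)=\frac{\kappa^4}{\Lambda^CL^3}\ \text{ otherwise}.
\]
Let $u_0\in U$ and $0<\Imax<\varepsilon(u_0)$, and let $z(t)$ be a solution in $\Pi$ with input $u(t)$.
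\begin{itemize}
\item[(i)] If $u(t)\preceq u_0$ for almost all $t$ and $W_{u_0}(z(0))\le\Imax$, then $W_{u_0}(z(t))\le\Imax$ for all $t$.
\item[(ii)] If $u(t)\succeq u_0$ for almost all $t$ and $W_{u_0}(z(0))>\Imax$, then $h(x(t))>\Imax$ for some $t$.
\end{itemize}
In particular, for $0<\Imax<\varepsilon(u_-)$ and $0<\Imax<\varepsilon(u_+)$ respectively,
\begin{equation}\label{formulas}
\A=\{z\in\Pi:W_-(z)\le\Imax\},\qquad \M=\{z\in\Pi:W_+(z)\le\Imax\}.
\end{equation}
\end{theorem}

By \emph{deciding admissibility with margin} $\eta_0>0$ we mean distinguishing, for rational data, between states outside $\A$ and states from which some input keeps $h\le(1-\eta_0)\Imax$.

\begin{theorem}\label{thm:sharp}
There are absolute constants $C_0,\kappa_0,\eta_0>0$ for which the following hold. All models below are $m$-group SIR models with reciprocal inputs that satisfy (A1)--(A4) with $\nu=4$ and $\Lambda=3m^2$.
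\begin{itemize}
\item[(i)] For every $\kappa\in(0,\kappa_0]$ there are a model with $m=2$, one scalar control and the cap $x_1+x_2\le\Imax=C_0\kappa^2$, and a state $z$, such that $W_+(z)<\Imax<W_-(z)$. Both identities in \eqref{formulas} then fail.
\item[(ii)] For every fixed integer $k\ge1$, deciding admissibility with margin $\eta_0$ is NP-hard for models with one control per group, caps on pairs of groups, $\kappa=\kappa_0m^{-k}$, $\Imax\le C_0\kappa^2$, and $1/\Imax$ polynomial in $m$.
\end{itemize}
\end{theorem}

Given any $C$ and $\eta>0$, the instances in (ii) satisfy $\Imax<\kappa^{2-\eta}/(\Lambda^CL^3)$ once $k$ is large. So for reciprocal contacts the exponent $2$ is critical for the formulas \eqref{formulas} and, unless $\mathrm P=\mathrm{NP}$, for polynomial-time decidability (see Proposition~\ref{prop:alg}).

\section{Estimates for the Infection Dynamics}\label{sec:est}

In Sections~\ref{sec:est}--\ref{sec:sets} we fix $u_0=(B,\gamma)$ and write $W=W_{u_0}$. Solutions use the constant input $u_0$ unless stated otherwise. The letter $K$ denotes a power of $\Lambda$ whose exponent depends only on $\nu$. It may change between occurrences, but it never depends on the number $C$ of Theorem~\ref{thm:main}, which is chosen last. Since $\Lambda\ge2$, every constant depending only on $\nu$ is at most $K$.

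\subsection{Positive Propagators}

The column sums of $e^{-Vt}\ge0$ are nonincreasing and have integral at most $\nu$. Hence they are at most $1/e$ at $t=e\nu$. Likewise, $\int_t^\infty e^{-Vr}dr$ is nonincreasing and has integral $V^{-2}\le\nu V^{-1}$, so it is at most $V^{-1}/e$ at $t=e\nu$. The semigroup property gives
\begin{equation}\label{decay}
|e^{-Vt}|\le3e^{-t/(3\nu)},\qquad \int_t^\infty e^{-Vr}dr\le3e^{-t/(3\nu)}V^{-1}.
\end{equation}
We put $\tau=8\nu$, so that $3e^{-\tau/(3\nu)}\le1/4$. The resolvent identity, (A1) and $V^{-1}\ge\Id/\nu$ also give
\begin{equation}\label{resolvent}
(1-\nu\lambda)V^{-1}\le(\lambda+V)^{-1}\le(1+\lambda/\nu)^{-1}V^{-1}\qquad(\lambda\ge0).
\end{equation}

For an arbitrary input we have $\dot x\le-P\dot S-V_+x$, where $V_+$ is the matrix belonging to $u_+$. Integrating, and using that $x$ is Lipschitz,
\begin{equation}\label{integrable}
\int_0^\infty|x(t)|\,dt\le\nu,\qquad x(t)\to0 .
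\end{equation}

For $j\notin\T$ the equation $V^\top g=b$ forces $b_j=0$ and $V_{ij}=0$ for all $i\in\T$. So compartments outside $\T$ neither transmit nor feed $\T$. Writing $x_\T$ for the restriction of $x$ to $\T$, the set $\Pi^*=\{z\in\Pi:x_\T\ne0\}$ and its complement are invariant under all inputs.

Along a solution define
\[
y(t)=PS(t),\qquad F(t)=P\diag(S(t))B,\qquad M(t)=F(t)-V.
\]
These are nonincreasing in $t$, and $\kappa yb^\top\le F\le\Lambda yb^\top$. The matrix $M(t)$ is Metzler, that is, its off-diagonal entries are nonnegative, and $\dot x=M(t)x$. Let $\Phi(t',t)$ be the propagator of this linear system. The comparison principle gives
\begin{gather}
\Phi(t+r,t)\ge e^{-Vr}\ge e^{-\nu r}\Id,\qquad|\Phi(t+r,t)|\le e^{\nu r},\label{basic}\\
\Phi(t'+r,t')\le\Phi(t+r,t)\le e^{M(0)r}\qquad(0\le t\le t').\label{shift}
\end{gather}
For $j\in\T$, variation of constants, \eqref{decay} and (A3) give
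\begin{equation}\label{minor}
\Phi(t+\tau,t)e_j\ge e^{-\nu\tau}F(t+\tau)\int_0^\tau e^{-Vr}e_j\,dr\ge\frac\kappa K\,y(t+\tau).
\end{equation}

\subsection{The Reproduction Number and the Peak}

Let $\rho(S)$ be the spectral radius of $FV^{-1}$, the effective reproduction number \cite{vdDW}. Put
\[
\delta=\nu\,(\rho(S(0))-1)^+ .
\]

\begin{proposition}\label{prop:growth}
The following estimates hold.
\begin{itemize}
\item[(a)] $|\Phi(t+r,t)|\le(K/\kappa)e^{\delta r}$ and $\sup_t|x(t)|\le(K/\kappa)(|x(0)|+\delta)$.
\item[(b)] If $\rho(S(t_1))\ge1+\eta$ with $0<\eta\le1$, then
\[
|x_\T(t)|\le(K/\kappa)e^{-\eta(t_1-t)/(2\nu)}|x(t_1)|\qquad(0\le t\le t_1).
\]
Consequently $\lim_t\rho(S(t))\le1$ if $z(0)\in\Pi^*$. Both statements remain true for any input $u(t)\succeq u_0$, with $\rho$ still computed from $u_0$.
\item[(c)] $\sup_t|x(t)|\le KW(z(0))$. If $z(0)\in\Pi^*$, then $\min(\delta,1)^2\le KL\,W(z(0))$.
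\end{itemize}
\end{proposition}

\begin{proof}
Fix $S\neq0$ and $0\le\lambda\le1/(2\nu)$. Since $FV^{-1}\ge\kappa yg^\top$ and $g\cdot y>0$, we have $\rho(S)>0$. By \eqref{resolvent}, the spectral radius $\rho_\lambda$ of $F(\lambda+V)^{-1}$ is at least $(1-\nu\lambda)\rho(S)$. Take a nonnegative left eigenvector $\omega$ for $\rho_\lambda$. Then $\omega\cdot y>0$, and we normalise it so that $\omega\cdot y=\rho_\lambda$. By (A2) and \eqref{resolvent},
\begin{equation}\label{perron}
\omega^\top F=\rho_\lambda\,\omega^\top(\lambda+V),\qquad \omega^\top(\lambda+V)\ge0,\qquad \kappa g/2\le\omega\le\Lambda g .
\end{equation}
Thus $\omega$ vanishes outside $\T$, and its entries in $\T$ lie in $[\kappa/K,K]$. For $S=0$ and $\lambda=0$, the vector $\omega=g$ satisfies \eqref{perron}.

(a) Take $S=S(0)$ and $\lambda=0$. As $0\le\omega^\top V\le\nu\omega^\top$, we obtain $\omega^\top M(t)\le\delta\omega^\top$. This proves the first bound for the components in $\T$. By \eqref{integrable} it also gives
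\[
\omega\cdot x(t)\le\omega\cdot x(0)+\delta\int_0^\infty\omega\cdot x\le K(|x(0)|+\delta),
\]
which is the second bound for those components. The other components follow by variation of constants, using \eqref{decay} and $|Fx|\le\nu|x_\T|$.

(b) Take $S=S(t_1)$ and $\lambda=\eta/(2\nu)$. Then $\rho_\lambda\ge(1-\eta/2)(1+\eta)\ge1$. Hence $\omega\cdot\dot x\ge\lambda\,\omega\cdot x$ on $[0,t_1]$, for any input $u(t)\succeq u_0$. This gives the estimate. For the limit, take $t=0$ and let $t_1\to\infty$.

(c) Write $W=W(z(0))$. By \eqref{decay}, \eqref{basic} and (A4),
\[
\tau W\ge\int_0^\tau\bar c\cdot x(t+r)\,dr\ge\tfrac34\bar c\cdot V^{-1}x(t)\ge\frac{3|x(t)|}{4\Lambda}.
\]
Now suppose $z(0)\in\Pi^*$ and $\delta>0$, and let $\eta=\min(\delta/(2\nu),1)$. Then $\rho(S(0))\ge1+2\eta$, and by (b) there is a time $t_1$ with $\rho(S(t_1))=1+\eta$. We have $S(t_1)\ge e^{-\sigma}S(0)$ with $\sigma=\Lambda\int_0^{t_1}|x_\T|$. Since $\rho$ is monotone and homogeneous, $\sigma\ge\log\frac{1+2\eta}{1+\eta}\ge\eta/3$. On the other hand, (b) and the first part of (c) give
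\[
\sigma\le KW\int_0^\infty\min\big(1,\kappa^{-1}e^{-\eta r/(2\nu)}\big)dr\le KLW/\eta.
\]
Therefore $\eta^2\le KLW$.
\end{proof}

\begin{proposition}\label{prop:reg}
On $\Pi^*$ the function $W$ is positive and locally Lipschitz, and the supremum defining it is attained. If $z(0)\in\Pi^*$ and $u(t)\succeq u_0$, then $W(z(t))\to0$.
\end{proposition}

\begin{proof}
Positivity follows from Proposition~\ref{prop:growth}(c). By part (a), $W$ is bounded by the continuous function $\overline W(z)=(K/\kappa)(|x|+(\rho(S)-1)^+)$. By part (b) and \eqref{integrable}, $\overline W(z(t))\to0$ whenever $u(t)\succeq u_0$.

Given $z\in\Pi^*$, choose $t_1$ such that $\overline W(z(t_1))<W(z)/2$ under $u_0$. The same inequality holds for solutions from nearby states $z'$. Also $W(z')>W(z)/2$ for such states, since $W$ is lower semicontinuous. So near $z$ the function $W$ is a maximum over $t\in[0,t_1]$ of uniformly Lipschitz functions.
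\end{proof}

The next estimate is the only place where reciprocity is used.

\begin{proposition}\label{prop:amp}
If $s\ge1$ and $\delta\le1/(2s)$, then $\int_0^s|e^{M(0)r}y(0)|\,dr\le\Gamma s$. Here $\Gamma=K$ if $u_0$ is reciprocal, and $\Gamma=K/\kappa$ otherwise.
\end{proposition}

\begin{proof}
The proof of Proposition~\ref{prop:growth}(a) applies to $e^{M(0)r}$ and gives the general case. In the reciprocal case let $S=S(0)$, $H=BV^{-1}PD$ and $E=(\diag(S)D^{-1})^{1/2}$. The matrix $EHE$ is symmetric with spectral radius $\rho=\rho(S)$. By the Cauchy--Schwarz inequality,
\[
|(FV^{-1})^ky|=\mathbf 1^\top DE\,(EHE)^kE\mathbf 1\le\Lambda\rho^k .
\]
Let $\lambda=1/s$, so that $\rho\le1+\lambda/(2\nu)$. Expanding in powers of $F$ and using \eqref{resolvent},
\[
\int_0^\infty e^{-\lambda r}|e^{M(0)r}y|\,dr=\sum_{k\ge0}\big|(\lambda+V)^{-1}\big(F(\lambda+V)^{-1}\big)^ky\big|
\le\nu\Lambda\sum_{k\ge0}\Big(\frac{\rho}{1+\lambda/\nu}\Big)^k\le Ks.\qedhere
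\]
\end{proof}

\section{Analysis of the Switching Functions}\label{sec:adj}

In this section $z(0)\in\Pi^*$, and the number $W=W(z(0))$ is attained at a time $T>0$ by a weight vector $c=c_l$. Thus $c\cdot x(T)=W$ and $c\cdot\dot x(T)=0$.

\subsection{The Adjoint System}

Let $(\mu(s),p(s))$ be the gradient of $c\cdot x(T)$ with respect to the state at time $T-s$. Primes denote derivatives in the backward time $s\in[0,T]$, and state variables are evaluated at $T-s$. Put
\[
f=Bx,\qquad\pi=P^\top p,\qquad\varphi=\pi-\mu.
\]
The adjoint equation is
\begin{equation}\label{adjoint}
\mu'=f\circ\varphi,\qquad p'=B^\top(S\circ\varphi)-V^\top p,\qquad\mu(0)=0,\quad p(0)=c.
\end{equation}
The components of $\varphi$ are the switching functions of the contact rates, and those of $p$ are the switching functions of the removal rates. For the SEIR model, $\varphi$ is the function $\lambda_2-\lambda_1$ of \cite{ELS}.

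\begin{proposition}\label{prop:sign}
If $C=C(\nu)$ is large enough and $W<\varepsilon(u_0)$, then $\varphi\ge0$ and $p\ge0$ on $[0,T]$.
\end{proposition}

The difficulty is that $T$ has no upper bound. We deal with it through an exact identity. Let $q=p'$. Since $S'=S\circ f$, equation \eqref{adjoint} gives $(S\circ\varphi)'=S\circ P^\top q$. Hence $q'=M^\top q$ and $q(0)=M(T)^\top c$. Therefore
\begin{equation}\label{q}
q(s)=\Phi(T,T-s)^\top q(0),\qquad q(s)\cdot x(T-s)=c\cdot\dot x(T)=0 .
\end{equation}
So $q$ solves a positive linear system and is orthogonal to a nonnegative solution of the dual system. We will show that this forces it to decay.

For comparison we use the sensitivity obtained by holding the path of $S$ fixed:
\[
w(s)=\Phi(T,T-s)^\top c,\qquad\bar\pi(s)=P^\top w(s),\qquad Y(s)=y(T-s)\cdot w(s).
\]
We have $w(s)\cdot x(T-s)=W$, so $\|w(s)\|\ge1/K$ by Proposition~\ref{prop:growth}(c). From \eqref{basic} and the monotonicity of $y$,
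\begin{equation}\label{slow}
w(s-r)\le e^{\nu r}w(s),\qquad Y(s-r)\le e^{\nu r}Y(s)\qquad(0\le r\le s).
\end{equation}
We also fix a number $\bar f=KW$ that bounds all components of $f$ at all times.

\subsection{A Lower Bound at the Peak}

\begin{proposition}\label{prop:lower}
There is an integer $\theta\ge\tau$, depending only on $\nu$ and $\Lambda$, such that $e^{\nu\theta}\le K$ and $3e^{-\theta/(3\nu)}\sup_t|x(t)|\le W/4$, and such that, with $s_0=\theta+\tau$,
\[
Y(s)\ge1/K\quad(\theta\le s\le T),\qquad w_j(s),\ \bar\pi_a(s)\ge\kappa/K\quad(s_0\le s\le T)
\]
for all $j\in\T$ and all groups $a$.
\end{proposition}

\begin{proof}
Let $t=T-s$. Differentiating $r\mapsto w(s-r)\cdot e^{-Vr}x(t)$ gives
\begin{equation}\label{first}
W=c\cdot e^{-Vs}x(t)+\int_0^sw(s-r)\cdot F(t+r)e^{-Vr}x(t)\,dr .
\end{equation}
Let $k$ be an integer with $\tau\le k\le s$. By \eqref{decay} and \eqref{basic},
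\[
\int_k^{k+1}e^{-Vr}x(t)\,dr\le4e^{-k/(3\nu)}\int_0^\tau x(t+r)\,dr .
\]
Variation of constants gives $F(t+\tau)\int_0^\tau x(t+r)\,dr\le e^{\nu\tau}x(t+\tau)$. Because $W$ is the maximum over all times, \eqref{shift} gives
\[
w(s-k)\cdot x(t+\tau)=c\cdot\Phi(T,t+k)x(t+\tau)\le c\cdot x(T-k+\tau)\le W .
\]
We combine these three inequalities with \eqref{slow} and with $F(t+r)\le F(t+\tau)$ for $r\ge\tau$. They show that the interval $[k,k+1]\cap[0,s]$ contributes at most $Ke^{-k/(3\nu)}W$ to \eqref{first}.

We can therefore choose $\theta=O_\nu(\log\Lambda)$ so that $3e^{-\theta/(3\nu)}\sup|x|\le W/4$ and the range $r\ge\theta$ contributes at most $W/4$. For $s\ge\theta$, equations \eqref{first} and \eqref{slow} then give
\[
W/2\le\Lambda|x(t)|\int_0^\theta Y(s-r)\,dr\le KW\,Y(s).
\]
The bound on $w_j$ follows from \eqref{minor}, and the bound on $\bar\pi_a$ then follows from (A3).
\end{proof}

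\subsection{Decay of the Derivative of the Adjoint}

The next proof adapts Doeblin's contraction argument for products of nonnegative matrices, see \cite{Seneta}.

\begin{proposition}\label{prop:qdecay}
If $\delta\le1/(3\tau)$, then $\|q(s)\|\le K\kappa^{-4}e^{(2\delta-\kappa/K)s}$ for $s_0\le s\le T$.
\end{proposition}

\begin{proof}
We have $\|q(0)\|\le3\nu$. Proposition~\ref{prop:growth}(a) and \eqref{decay} therefore give
\begin{equation}\label{crude}
\|q(s)\|,\ \|w(s)\|\le(K/\kappa)e^{\delta s},\qquad |q_j(s)|\le Ke^{-s/(3\nu)},\quad w_j(s)\le3e^{-s/(3\nu)}\quad(j\notin\T).
\end{equation}
Consider the times $r_k=s_0+k\tau\le T$. Let $[m_k,m_k+\Delta_k]$ be the smallest interval containing the ratios $q_j(r_k)/w_j(r_k)$, $j\in\T$. Its endpoints have modulus at most $K\kappa^{-2}e^{\delta r_k}$.

\emph{One step.} The vector $q-m_kw$ solves the same linear system as $q$, and at $r_k$ it is nonnegative on $\T$. By \eqref{minor} and \eqref{crude}, for $j\in\T$,
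\[
q_j(r_{k+1})-m_kw_j(r_{k+1})\ge\frac\kappa K\,y(T-r_k)\cdot\big(q(r_k)-m_kw(r_k)\big)-K\kappa^{-2}e^{-r_k/(6\nu)}.
\]
The same inequality holds for $(m_k+\Delta_k)w-q$. We divide each by $w_j(r_{k+1})$, which lies between $\kappa/K$ and $K\|w(r_k)\|$, take the minimum over $j$, and add. This yields
\begin{equation}\label{osc}
\Delta_{k+1}\le(1-\vartheta_k)\Delta_k+K\kappa^{-3}e^{-r_k/(6\nu)},\qquad\vartheta_k=\frac{\kappa Y(r_k)}{K\|w(r_k)\|}\in[0,1].
\end{equation}

\emph{Many steps contract.} Call $k\ge1$ \emph{good} if $\|w(r_k)\|>\frac12\|w(r_{k-1})\|$. Variation of constants and \eqref{slow} give
\[
\|w(r_k)\|\le\tfrac14\|w(r_{k-1})\|+KY(r_k).
\]
So $\vartheta_k\ge\kappa/K$ whenever $k$ is good. If $G$ of the indices $k+1,\dots,2k$ are good, then
\[
1/K\le\|w(r_{2k})\|\le e^{\nu\tau G}\,2^{-(k-G)}\,(K/\kappa)e^{\delta r_k}.
\]
Since $\delta\tau\le1/3$, it follows that $(\nu\tau+1)G\ge k/3-\log(K/\kappa)$. We apply \eqref{osc} over these indices, starting from the crude bound on $\Delta_{k+1}$, and use $\kappa\log(1/\kappa)\le1$. This bounds $\Delta_{2k+1}$, and one more step bounds $\Delta_{2k+2}$. With the crude bound for the first three indices, we obtain
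\[
\Delta_k\le K\kappa^{-3}e^{(\delta-\kappa/K)r_k}\quad\text{whenever }r_k\le T.
\]

\emph{The ratios are close to zero.} At $r_k$ the weights $w_jx_j$, $j\in\T$, have sum at least $3W/4$, by \eqref{crude} and the choice of $\theta$. By \eqref{q},
\[
\Big|\sum_{j\in\T}\frac{q_j}{w_j}\,w_jx_j\Big|=\Big|\sum_{j\notin\T}q_jx_j\Big|\le KWe^{-r_k/(3\nu)}.
\]
Every ratio therefore has modulus at most $\Delta_k+Ke^{-r_k/(3\nu)}$. Together with \eqref{crude}, this proves the claim at the times $r_k$. Between them $\|q\|$ grows by a factor of at most $e^{\nu\tau}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sign}}

It suffices to prove $\varphi\ge0$, since \eqref{adjoint} then gives $p\ge0$. Fix a constant $K_0$, of the same form as $K$, for which Propositions~\ref{prop:lower} and~\ref{prop:qdecay} give
\[
\bar\pi_a(s)\ge\kappa/K_0,\qquad\|q(s)\|\le K_0\kappa^{-4}e^{(2\delta-4\kappa/K_0)s}\qquad(s_0\le s\le T).
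\]
Put $s_*=s_0+(K_0/\kappa)\log(2K_0^3\kappa^{-6})$, so that $1/\kappa\le s_*\le KL/\kappa$. Since $W<\kappa^2/(\Lambda^CL^3)$, Proposition~\ref{prop:growth}(c) shows that for large $C$
\begin{equation}\label{small}
\delta\le\min\Big(\frac1{3\tau},\frac1{2s_*},\frac\kappa{K_0}\Big),\qquad\bar f\le\min\Big(\frac\kappa{K_0},e^{-\nu s_0}\Big).
\end{equation}
We treat three ranges of $s$, each intersected with $[0,T]$.

\medskip\noindent\emph{The range $s\le s_0$.} Let $\chi(s)=\bar f(e^{\nu s}-1)/\nu$, which lies in $[0,1]$, and let $\psi=\chi\pi-\mu$. Then $\varphi=(1-\chi)\pi+\psi$, and \eqref{adjoint} gives
\[
\psi'=\big(\bar f\mathbf 1-(1-\chi)f\big)\circ\pi+\chi P^\top(\nu-V^\top)p+\chi P^\top B^\top(S\circ\varphi)-f\circ\psi .
\]
So $(p,\psi)$ solves a linear system with a Metzler matrix, starting from $(c,0)$. Hence $p\ge0$ and $\psi\ge0$, and therefore $\varphi\ge0$.

\medskip\noindent\emph{The range $s_0\le s\le s_*$.} We prove that if $\varphi\ge0$ on $[0,s]$, then
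\begin{equation}\label{half}
\varphi_a(s)\ge\tfrac12\bar\pi_a(s)\ge\frac{\kappa}{2K_0}\quad\text{for every }a.
\end{equation}
By continuity this gives $\varphi\ge0$, and \eqref{half}, throughout the range.

On $[0,s]$ we have $\mu\ge0$, and
\begin{equation}\label{diff}
(w-p)'=M^\top(w-p)+B^\top(S\circ\mu).
\end{equation}
Hence $p\le w$, so $\varphi\le\bar\pi$ and $\mu(r)\le\bar f\int_0^r\bar\pi$. By \eqref{shift} and Proposition~\ref{prop:amp},
\[
S(T-r)\cdot\mu(r)\le\bar f\int_0^{s_*}|e^{M(0)r'}y(0)|\,dr'\le\bar f\,\Gamma s_*\qquad(r\le s).
\]
Fix $a$ and let $t=T-s$. Put $\xi(r)=\Phi(t+r,t)Pe_a$ and $X=\int_0^s|\xi(r)|\,dr$. By \eqref{shift}, $\bar\pi_a(r)\le|\xi(r)|$, so $\mu_a(s)\le\bar fX$. By \eqref{diff},
\[
\bar\pi_a(s)-\pi_a(s)=\int_0^sB\xi(s-r)\cdot\big(S(T-r)\circ\mu(r)\big)\,dr\le\Lambda\bar f\,\Gamma s_*X .
\]
Thus
\begin{equation}\label{loss}
\varphi_a(s)\ge\bar\pi_a(s)-KW\Gamma s_*X.
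\end{equation}

To estimate $X$ we split off the rank-one part of the transmission, as in Nummelin's splitting of Markov chains \cite{Nummelin}. Let $\zeta$ solve
\[
\frac{d\zeta}{dr}=\big(M(t+r)-\kappa y(t+r)b^\top\big)\zeta,\qquad\zeta(0)=Pe_a.
\]
The matrix here is Metzler by (A2), so $\zeta\ge0$. Variation of constants gives
\[
\xi(r)=\zeta(r)+\kappa\int_0^r\Phi(t+r,t+r')\,y(t+r')\;b\cdot\zeta(r')\,dr'.
\]
By \eqref{shift}, Proposition~\ref{prop:amp} and $\kappa s_*\ge1$,
\begin{equation}\label{X}
X\le2\kappa\Gamma s_*\int_0^s|\zeta| .
\end{equation}
The derivative of $w(s-r)\cdot\zeta(r)$ is $-\kappa Y(s-r)\,b\cdot\zeta(r)$. Proposition~\ref{prop:lower} therefore gives
\[
\bar\pi_a(s)\ge\frac\kappa K\int_0^{s-\theta}b\cdot\zeta .
\]
By (A1) and (A2), $\int_0^{s-\theta}|\zeta|\le\nu\big(1+\Lambda\int_0^{s-\theta}b\cdot\zeta\big)$. Since $s-\theta\ge1$ and $|\zeta|$ grows at rate at most $\nu$, we also have $\int_0^s|\zeta|\le K\int_0^{s-\theta}|\zeta|$. Using $\bar\pi_a(s)\ge\kappa/K_0$, we conclude that $\int_0^s|\zeta|\le K\bar\pi_a(s)/\kappa$. Now \eqref{loss} and \eqref{X} give
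\[
\varphi_a(s)\ge\big(1-KW\Gamma^2s_*^2\big)\bar\pi_a(s).
\]
We have $\Gamma^2s_*^2\le KL^2\kappa^{-2}$ in the reciprocal case and $\Gamma^2s_*^2\le KL^2\kappa^{-4}$ in general. So \eqref{half} holds for large $C$.

\medskip\noindent\emph{The range $s\ge s_*$.} We have $\varphi_a'=(P^\top q)_a-f_a\varphi_a$. By \eqref{small}, \eqref{half} and the choice of $s_*$,
\[
e^{\int_{s_*}^sf_a}\varphi_a(s)\ge\varphi_a(s_*)-\int_{s_*}^se^{\bar fr}\|q(r)\|\,dr\ge\frac\kappa{2K_0}-K_0^2\kappa^{-5}e^{-\kappa s_*/K_0}\ge0 .
\]
This completes the proof.\qed

\section{The Admissible Set and the MRPI (Problems~\ref{P1}--\ref{P3})}\label{sec:sets}

\subsection{Proof of Theorem~\ref{thm:main}}

Write $u(t)=(\tilde B(t),\tilde\gamma(t))$ and $\varepsilon=\varepsilon(u_0)$. If $z(0)\notin\Pi^*$, no infections occur and $\dot x=-(V_0+\diag\tilde\gamma)x$. Both claims then follow from the comparison principle for positive linear systems.

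Let $z(0)\in\Pi^*$. By Proposition~\ref{prop:reg}, $t\mapsto W(z(t))$ is locally Lipschitz. Consider a time $t>0$ at which this function is differentiable, $z$ satisfies \eqref{model}, and $W(z(t))<\varepsilon$. Choose $T\ge0$ and $c=c_l$ that attain $W(z(t))$. Let $x^0(\cdot\,;z')$ denote the solution from $z'$ under $u_0$.

The smooth function $z'\mapsto c\cdot x^0(T;z')$ is at most $W$ on $\Pi$, with equality at $z(t)$. The two functions therefore have the same derivative along $z(\cdot)$ at time $t$. This gives
\begin{equation}\label{envelope}
\frac d{dt}W(z(t))=c\cdot\dot x^0(T;z(t))+\varphi(T)\cdot\big(S\circ(\tilde B-B)x\big)+p(T)\cdot\big((\gamma-\tilde\gamma)\circ x\big).
\end{equation}
If $T>0$, the first term vanishes, and $\varphi(T),p(T)\ge0$ by Proposition~\ref{prop:sign}. If $T=0$, the first term is nonpositive, $p(0)=c\ge0$ and $\varphi(0)=P^\top c\ge0$.

In case (i), \eqref{envelope} is nonpositive at almost every time at which $W(z(t))<\varepsilon$. So $W(z(t))$ never exceeds $\Imax$.

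In case (ii), suppose that $h(x(t))\le\Imax$ for all $t$. Whenever $\Imax<W(z(t))<\varepsilon$ we must have $T>0$, so \eqref{envelope} is nonnegative. By continuity, $W(z(t))\ge\min(W(z(0)),\varepsilon)$ for all $t$. This contradicts Proposition~\ref{prop:reg}.

The formula for $\A$ is (ii) with $u_0=u_-$, and the formula for $\M$ is (i) with $u_0=u_+$. In each case the reverse inclusion holds because the constant input is allowed.\qed

\subsection{Barriers, Policies and Computation}

\begin{proposition}
Let $0<\Imax<\varepsilon(u_-)$, and let $z\in\Pi^*$ be a boundary point of $\A$ relative to $\Pi$ with $h(x)<\Imax$. The solution from $z$ under the constant input $u_-$ reaches a cap tangentially in finite time, and until then it stays on the boundary of $\A$. The same holds for $\M$ and $u_+$ when $0<\Imax<\varepsilon(u_+)$.
\end{proposition}

\begin{proof}
By \eqref{formulas} and continuity, $W_-(z)=\Imax$. Let $T>0$ be the first time at which $h=\Imax$. The contact is tangential because it is a maximum. Fix $t<T$. Solutions under $u_-$ from states $z'\notin\A$ close to $z$ respect the caps on $[0,t]$, so at time $t$ they still satisfy $W_->\Imax$. Hence $z(t)\in\A$ is a limit of points outside $\A$. The proof for $\M$ is the same.
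\end{proof}

So for these caps the barriers in $\Pi^*$ are generated by constant inputs, as observed numerically for the perfect models in \cite{ELS}. The next result solves Problem~\ref{P3}.

\begin{proposition}
Assume \eqref{saddle}, let $u_0=\Upsilon(v_-,d_+)$ and $0<\Imax<\varepsilon(u_0)$, and put $\Omega=\{W_{u_0}\le\Imax\}$. From outside $\Omega$, the disturbance $d_+$ causes a breach under every policy. A solution starting in $\Omega$ stays in $\Omega$, for every disturbance, provided that $v=v_-$ whenever $W_{u_0}(z(t))\ge\Imax$. At all other times $v$ is unrestricted.
\end{proposition}

\begin{proof}
The first claim is Theorem~\ref{thm:main}(ii). The set $\Omega$ is closed because $W_{u_0}$ is lower semicontinuous. If $z(t_2)\notin\Omega$, let $t_1<t_2$ be the last earlier time at which the state is in $\Omega$. On $(t_1,t_2]$ we have $v=v_-$, so $u\preceq u_0$. This contradicts Theorem~\ref{thm:main}(i).
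\end{proof}

\begin{proposition}\label{prop:alg}
Let $z(0)\in\Pi^*$ and $0<\Imax\le1$. Under a constant input, any breach of the caps occurs by the time
\[
T^*=\frac K{\kappa\Imax}\log\frac K{\kappa|x_\T(0)|}.
\]
Fix $\nu$ and a margin $\eta_0\in(0,1)$. On instances with $\Imax<\varepsilon(u_-)$, admissibility can be decided with margin $\eta_0$ in time polynomial in $\Lambda$, $1/\kappa$, $1/\Imax$ and the length of the data.
\end{proposition}

\begin{proof}
Let $\eta=\kappa\Imax/K$. By Proposition~\ref{prop:growth}(b), $\rho(S(t))<1+\eta$ after the time $(2\nu/\eta)\log(K/(\kappa|x_\T(0)|))$. By \eqref{integrable}, $|x|\le\eta$ at some point in the next $\nu/\eta$ units of time. From then on $|x|\le\Imax$, by Proposition~\ref{prop:growth}(a). For $z(0)\notin\Pi^*$, the horizon $3\nu\log(3/\Imax)$ suffices, by \eqref{decay}.

We apply Theorem~\ref{thm:main} with the caps $\Imax$ and $(1-\eta_0)\Imax$. It then suffices to compute the maximum of $h$ under $u_-$, up to the horizon, with error at most $\eta_0\Imax/3$. The vector field is quadratic, and it is bounded by $K$ and $K$-Lipschitz on a complex neighbourhood of $\Pi$ of radius one. So Taylor expansions over steps of length $1/K$ converge geometrically, and their coefficients satisfy a quadratic recursion. Errors grow by a factor of at most $e^{Kt}$ in time $t$. Polynomially many steps, terms, digits and sampling times therefore suffice.
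\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Weakly Coupled SIR Populations}

Take $n=m$, $N_a=1/m$, $P=V=\Id$ and $b=\mathbf 1$. Let $\iota>0$ be a small rational constant, chosen below. Let $\kappa\le\kappa_0=\iota^2$ and $\alpha=\kappa/\iota$, and put
\[
B_{aa}=2m(1+\alpha v_a),\qquad B_{aa'}=\kappa\quad(a\ne a'),
\]
with controls $v_a\in[0,\bar v]$, where $\bar v\le1/10$. All inputs are reciprocal. We impose caps $x_a+x_{a'}\le\Imax$ on a family of pairs that covers every group. Then (A1)--(A4) hold with $\nu=4$ and $\Lambda=3m^2$, where $\bar c$ is the average of the weight vectors.

Write $S_a=(1+\alpha\sigma_a)/(2m)$ and $x_a=\alpha^2i_a/(2m)$, and measure time in units of $1/\alpha$. With $j_a=\frac1{2m}\sum_{a'\ne a}i_{a'}$, the model becomes
\begin{equation}\label{scaled}
\dot\sigma_a=-(1+\alpha\sigma_a)\big((1+\alpha v_a)i_a+\kappa j_a\big),\qquad
\frac{di_a}{dt}=(\sigma_a+v_a+\alpha\sigma_av_a)i_a+\iota(1+\alpha\sigma_a)j_a .
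\end{equation}
As $\iota\to0$ the groups decouple, and each one follows
\begin{equation}\label{limit}
\dot\sigma=-i,\qquad \frac{di}{dt}=(\sigma+v)i .
\end{equation}
This is a controlled form of the near-threshold approximation of Kermack and McKendrick \cite{KM}. Along \eqref{limit},
\begin{equation}\label{energies}
i+\sigma^2/2\ \text{ is nondecreasing},\qquad i+(\sigma+\bar v)^2/2\ \text{ is nonincreasing}.
\end{equation}

\begin{proposition}\label{prop:transfer}
Fix $\Theta>0$ and $0<\eta\le1/10$. For all sufficiently small $\iota$, uniformly in $m$, in $\kappa\le\iota^2$, in the controls and in initial values $(\sigma_a,i_a)\in[0,2]\times[0,1]$, the solutions of \eqref{scaled} and \eqref{limit} differ by at most $\eta$ in every coordinate on $[0,\Theta]$. If \eqref{limit} gives $\sigma_a(\Theta)\le-1/2$ for all $a$, then $\max_ai_a$ is nonincreasing after $\Theta$ along \eqref{scaled}.
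\end{proposition}

\begin{proof}
By \eqref{energies}, the solutions of \eqref{limit} stay in a fixed bounded set. Since $j_a\le\max_{a'}i_{a'}$, the two vector fields differ near this set by $O(\iota)$ in the maximum norm, uniformly in $m$. Gronwall's inequality gives the first claim. After $\Theta$ we have $\sigma_a\le-0.4$, so at a maximal component $di_a/dt\le(-0.3+\iota)i_a\le0$.
\end{proof}

For constant $v$ and $A_0=\sigma(0)+v>0$, the solution of \eqref{limit} is the pulse
\begin{equation}\label{pulse}
i(t)=\frac{A^2}2\sech^2\frac{A(t-t^*)}2,\qquad A^2=A_0^2+2i(0),\qquad t^*=\frac1A\log\frac{(A+A_0)^2}{2i(0)},
\end{equation}
and $\sigma(t)+v\to-A$. As $i(0)\to0$ we have $t^*=A_0^{-1}\log(2A_0^2/i(0))+o(1)$, uniformly for $A_0\in[1,3]$.

\subsection{Two Populations: Proof of Theorem~\ref{thm:sharp}(i)}

Let $m=2$ and $v_1=v_2=v\in[0,1/10]$. Start from $\sigma=(1,2)$ and $i=(2e^{-\ell},8e^{-2\ell})$, and consider \eqref{limit} as $\ell\to\infty$.

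For $v\equiv0$, both pulses peak at time $\ell+o(1)$. The maximum of $i_1+i_2$ therefore tends to $1/2+2=2.5$. For $v\equiv1/10$, they peak at times $\ell/1.1+O(1)$ and $2\ell/2.1+O(1)$. These times move apart, so the maximum tends to $2.1^2/2=2.205$.

Fix $\ell$ so that the first maximum exceeds $2.4$ and the second is less than $2.3$. Choose $\Theta$ beyond all these peaks, and so large that $\sigma_a(\Theta)\le-1/2$ and $i_a(\Theta)\le1/8$ under both controls. By Proposition~\ref{prop:transfer} with $\eta=1/100$, for small $\iota$ the two maxima for \eqref{scaled} lie on opposite sides of $2.35$. Hence $W_+(z)<\Imax<W_-(z)$ for $\Imax=2.35\,\alpha^2/4=C_0\kappa^2$, where $C_0=2.35/(4\iota^2)$.\qed

\subsection{Many Populations: Proof of Theorem~\ref{thm:sharp}(ii)}

We reduce from graph $3$-colourability, which is NP-complete \cite{GJS}. Given a graph without isolated vertices, we take one group for each vertex and one cap for each edge.

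Let $\bar v$ be a small rational number and $d=\log(1/\bar v)$. Choose $\ell$ within distance $1$ of $5d/(2\bar v)$, with $e^{-\ell}$ rational. Every group starts from $\sigma=1$, $i=e^{-\ell}$. We first analyse \eqref{limit}. Asymptotic notation refers to $\bar v\to0$ and is independent of the graph. By \eqref{pulse}, a constant control $v\in[0,\bar v]$ gives the peak time
\begin{equation}\label{times}
t^*(v)=\ell-\frac{5d}2\,\frac v{\bar v}+O(1).
\end{equation}

\emph{A colouring gives a safe input.} Assign the constant controls $0$, $\bar v/2$ and $\bar v$ to the three colours. The peaks of adjacent groups are then at least $5d/4-O(1)$ apart. Each pulse has height at most $1/2+\bar v+o(\bar v)$ and is $O(e^{-|t-t^*|})$. Within distance $1$ of either peak, the sum of the two pulses is therefore at most $1/2+\bar v+o(\bar v)+O(\bar v^{5/4})$. At all other times it is at most $\frac12\sech^2(1/2)+o(1)<1/2$. So for small $\bar v$ we have $i_a+i_{a'}\le1/2+2\bar v$ on every edge at all times.

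\emph{A safe input gives a colouring.} Now let the controls be arbitrary. By \eqref{energies}, at each value $\sigma\in[0,1]$ the speed $-\dot\sigma=i$ lies between its values for $v\equiv0$ and $v\equiv\bar v$. Hence $\sigma_a$ vanishes at a time
\[
t_a\in[t^*(\bar v)-O(1),\ t^*(0)].
\]
By \eqref{times}, for small $\bar v$ this interval can be partitioned into three intervals of length at most $0.9d$. We colour each vertex $a$ by the interval that contains $t_a$.

By \eqref{energies} again, $i_a(t_a)\ge1/2$, and $\sigma_a\ge-1-3\bar v$ at all times. Suppose that adjacent vertices $a,a'$ have the same colour, with $t_a\le t_{a'}$. Then, for small $\bar v$,
\[
i_a(t_{a'})+i_{a'}(t_{a'})\ge\tfrac12\bar v^{\,0.9(1+3\bar v)}+\tfrac12>\tfrac12+5\bar v .
\]
So if the graph is not $3$-colourable, every input makes the sum on some edge exceed $1/2+5\bar v$ by the time $t^*(0)$.

\emph{Return to the coupled model.} Fix such $\bar v$ and $\ell$. Choose $\Theta\ge t^*(0)$ so that the three constant controls give $\sigma(\Theta)\le-1/2$ and $i(\Theta)\le1/8$. Apply Proposition~\ref{prop:transfer} with $\eta=\bar v/2$, and choose $\iota$ small enough for both parts of the theorem. Put
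\[
\Imax=(1/2+4\bar v)\,\alpha^2/(2m)\le C_0\kappa^2.
\]
If the graph is not $3$-colourable, the initial state is outside $\A$. If it is $3$-colourable, some input keeps every edge sum at most $1/2+3\bar v$ for all time. This is $h\le(1-\eta_0)\Imax$ with $\eta_0=\bar v/(1/2+4\bar v)$. The numbers $\bar v$, $e^{-\ell}$ and $\iota$ are absolute rational constants. So for $\kappa=\kappa_0m^{-k}$ the reduction takes polynomial time.\qed

\subsection{One Population with Several Latent Stages}

Some restriction on the cap is needed even when there is only one group.

\begin{proposition}
Consider the model $S\to E_1\to E_2\to E_3\to I\to R$ with incidence $\beta SI$ and all other rates equal to one. There are bounds $0<\beta_{\min}<\beta_{\max}$, a cap $I\le\Imax$ and a state $z\in\A$ with $W_-(z)>\Imax$.
\end{proposition}

\begin{proof}
Let $\alpha\to0$. Start from $E_3=\alpha^{3/2}$ and $S=1-\alpha^{3/2}$, and use $\beta(t)=\alpha^{-7/2}k(t/\alpha)$, where $k\ge1$ is a fixed bounded function. Let $Z$ be a random time, possibly infinite, with hazard rate $\beta I$. With $a(t)=\max(t,0)^3e^{-t}/6$,
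\[
I(t)=\alpha^{3/2}te^{-t}+(1-\alpha^{3/2})\,\mathbb E\,a(t-Z).
\]
The second term is at most $t^3$. So the hazard rate of $Z/\alpha$ converges locally uniformly to $k(s)s$. Let $Z_k$ have this limiting hazard rate. The first term gives $\mathbb P(Z>\alpha s)\le e^{-s^2/6}$ for $\alpha s\le1$. Hence $Z$ may be replaced by $\min(Z,1)$ with an exponentially small error, and the moments of $\min(Z,1)/\alpha$ converge to those of $Z_k$.

The function $a$ has a unique maximum, at $t=3$, and $a''(3)<0$. Since $I=a+O(\alpha)$ and $\dot I=a'+O(\alpha)$ uniformly, $I$ is maximal at $3+O(\alpha)$. Taylor's formula then gives
\[
\max_tI(t)=(1-\alpha^{3/2})a(3)+3e^{-3}\alpha^{3/2}+\tfrac12a''(3)\,\alpha^2\operatorname{Var}Z_k+o(\alpha^2).
\]
For $k\equiv1$ the variance is $2-\pi/2$. Now take $k$ large on a short initial interval and equal to $1$ afterwards, so that this interval has probability $1/3$. As the interval shrinks, the variance tends to $4/3-2\pi/9>2-\pi/2$. For such a $k$ and small $\alpha$, the peak is strictly lower than under $\beta\equiv\beta_{\min}=\alpha^{-7/2}$. Take $\beta_{\max}=\beta_{\min}\sup k$ and choose $\Imax$ between the two peaks.
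\end{proof}

\section{Discussion}\label{sec:disc}

Under (A1)--(A4) and for small caps, the admissible set and the MRPI are each determined by one constant input, in any dimension. The size of the threshold has a simple interpretation. An outbreak near the epidemic threshold with peak $\Imax$ lasts for a time of order $\Imax^{-1/2}$, while the groups mix in a time of order at most $1/\kappa$. When mixing is much faster, their peaks cannot be separated. When it is slower, a policy can gain by staggering the peaks, and finding a safe schedule is as hard as colouring a graph.

The results have several limits. We have not evaluated the exponent $C$, and the value supplied by the proof is too conservative to certify a particular hospital capacity. For reciprocal contacts the two bounds on the threshold differ by the factor $\log^3(e/\kappa)$ and a power of $\Lambda$. For general contacts we know only that the critical exponent lies between $2$ and $4$. The hardness result concerns the admissible set with several controls and caps, and it does not address the MRPI. Finally, the theorems do not cover vaccination, waning immunity or time-varying progression rates such as the uncertain latency rate in \cite{ELS}.

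\end{document}
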